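# Processing Priority Is Inherited by the FCFS Transmitter in Computing Enabled IoT Networks with Common Service Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the status update system of Xu, Yang, Wang and Quek, Poisson streams from $J$ sensors pass through a non-preemptive priority processor and then a first-come-first-served (FCFS) transmitter. The transmitter ignores priorities. We ask whether it nevertheless favors some sensors, and by how much. We consider stable systems with independent service times of finite variance, whose laws do not depend on the sensor. For all such laws, we prove that the waiting time at the transmitter alone is stochastically ordered by processing priority. If the processing time is constant and the processor load is $\rho$, the mean waiting times of two sensors at the transmitter differ by a factor of at most $2/(1+(1-\rho)^2)$. This is sharp at every load when $J\ge3$, and no bound holds uniformly over random processing times. For exponential service at both stages, we obtain each sensor's mean waiting time exactly, in terms of elliptic integrals. Finally, we reduce the minimization of the maximum average peak age of information to one scalar convex problem and $J-1$ scalar equations.

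## I. Introduction

Sensor data in the Internet of Things (IoT) is often processed before it is sent. Its freshness at the destination, measured by the age of information [2] or the peak age of information (PAoI) [3], then depends on two queues. Xu, Yang, Wang and Quek [1] modeled these as a priority M/G/1 queue followed by an FCFS queue. The mean wait in the first queue is classical. For the wait $W_j^T$ of sensor $j$ in the second, they introduced the ratio

$$\mu_j=\mathbb E[W_j^T]/\mathbb E[W_1^T]$$

and replaced it by a heuristic approximation.

We study this ratio itself. *Does a transmitter that never looks at priorities reproduce the ranking of the processor in front of it, and how unequal can its waiting times be?*

A comparison of sample paths does not settle the question. A packet that is held back at the processor may leave behind a burst of short jobs and find the transmitter crowded. It may also leave behind one long job and find the transmitter empty. The total delay clearly increases with the priority index, but that says nothing about the second wait separately.

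To isolate the effect of priority, we let the sensors differ in rate and priority but not in their service laws (Assumption 1). Remark 3 shows that this restriction cannot simply be dropped. Our results are the following.

- We express the law of each $W_j^T$ exactly through the departure process of a queue without priorities (Theorem 1). We then prove $W_1^T\le_{st}\cdots\le_{st}W_J^T$ for general processing and transmission laws (Theorem 2).
- For constant processing times, as in [1], we prove $1\le\mu_j\le 2/(1+(1-\rho)^2)$, with a sharp upper bound for $J\ge3$ (Theorem 3). The corresponding ratio at the processor is unbounded as $\rho\to1$.
- For exponential service at both stages, we calculate $\mathbb E[W_j^T]$, and hence every average PAoI, exactly (Theorem 4).
- We characterize all global solutions of the min-max PAoI problem of [1] under Assumption 1 (Theorem 5).

Section II reviews earlier work and Section III gives the model. Section IV analyzes the transmission queue, Section V treats the optimization, and Section VI concludes. The longer proofs are in the appendices.

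## II. Related Work

For a single server, Cobham [4] found the mean waits under non-preemptive priority. Huang and Modiano [5] optimized the PAoI of a multi-class FCFS queue, and Xu and Gautam [6] calculated the PAoI of several priority queues. Computation and transmission in tandem were analyzed without priority classes in [7], [8]. Vikhrova *et al.* [9] studied two hops with priority at the second hop and a single-class M/M/1 queue at the first, so the traffic between their hops is Poisson.

The output of a priority queue has been described through the interdeparture times of each class, by Stanford [10] and by He and Stanford [11]. These distributions do not determine the wait at a shared downstream server, which depends on all earlier departures of all classes. Morris [12] solved certain closed exponential priority networks with two nodes. More general priority networks are usually approximated [13].

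The closest earlier result is the approximation in [1, Theorem 3]. We know of no earlier ordering theorem or sharp bound for the downstream waits of the classes, and no exact formula for them in the open exponential tandem.

Several of our tools are known. The busy-period series in Section IV is an analogue of the matrix $G$ of Neuts [14], and (4) is a Wiener–Hopf factorization [15]. Our test functions are monotone under transpositions, as in [16]. Cao, Hu and Wang [17] use commutation inequalities between downstream transition kernels in their work on Niu's conjecture for two-station tandems. Appendix D uses the kernel method [18]. The main new step is Lemma 1, which compares the two orders of an ordinary and a length-biased busy period for a general service law.

## III. System Model

### A. Network Model

Sensor $j\in\{1,\dots,J\}$ generates packets as an independent Poisson process of rate $\lambda_j>0$. Put $a_0=0$, $a_j=\lambda_1+\dots+\lambda_j$ and $\lambda=a_J$. The processor gives non-preemptive priority to smaller indices and serves each sensor's packets in order. Processed packets join an FCFS transmitter. Both buffers are infinite.

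**Assumption 1** (in force unless stated otherwise)**.** Processing times are i.i.d. copies of $P\ge0$, with mean $m>0$. Transmission times are i.i.d. copies of $Z\ge0$. These laws are common to all sensors and have finite second moments. The two sequences and the arrivals are independent. Finally, $\rho=\lambda m<1$ and $\lambda\mathbb E[Z]<1$.

All quantities refer to the steady state. Whenever $\mu_j$ appears we assume $\mathbb P(Z>P)>0$, which makes its denominator positive. Otherwise no packet waits at the transmitter.

**Remark 1.** The Rayleigh model of [1] has $Z=\xi/\ln(1+\mathrm{snr}\cdot h)$ with $h$ a unit exponential. Then $\mathbb P(Z>t)\sim\xi/(\mathrm{snr}\cdot t)$, so the mean in [1, Eq. (8)] is infinite and there is no steady state. Any positive floor on the transmission rate makes $Z$ bounded, and our results cover that version.

### B. Age of Information

By [1, Lemma 1] and [4], the average PAoI of sensor $j$ is

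$$A_j=\frac1{\lambda_j}+m+\mathbb E[Z]+\frac{\lambda\mathbb E[P^2]}{2(1-a_{j-1}m)(1-a_jm)}+\mathbb E[W_j^T].\tag{1}$$

We attach service times to services in the order in which they are performed. The unlabeled arrival, completion and delivery times are then the same as in a tandem that is FCFS throughout. The mean system time over all packets is therefore

$$\bar Y(\lambda)=\mathbb E\sup_{0\le k\le n}\Big\{\sum_{i=0}^kZ_i+\sum_{i=k}^nP_i-\frac1\lambda\sum_{i=1}^nE_i\Big\},\tag{2}$$

where the $E_i$ are independent unit exponentials.

This mean is finite. A random walk with negative drift and finite variance has an integrable maximum [15]. Hence, for any $\delta>0$, each sum in (2) differs from its mean by at most $\delta n$ plus a fixed integrable variable. In particular, every $\mathbb E[W_j^T]$ is finite.

## IV. Waiting Time in the Transmission Queue

When a packet starts processing, its *history* is the sequence $x=(x_1,x_2,\dots)$, where $x_k$ is the time since the $k$-th most recent processing completion. Given $x$, its wait at the transmitter is distributed as

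$$W(x)=\sup_{k\ge1}\,(Z_1+\dots+Z_k-x_k-P)^+,\tag{3}$$

whichever sensor it comes from. This is nonincreasing in each $x_k$.

Let $\nu$ be the law of the history over all packets. It is determined by the ordinary M/G/1 queue with arrival rate $\lambda$. We write $\nu h$ for $\int h\,d\nu$.

### A. Calculation of the Law of $W_j^T$

A *word* $w=p_1\cdots p_n$ lists processing times in the order in which they are performed. Its duration is $|w|=\sum_i p_i$. A service of length $p$, followed at once by a new start, changes $x$ into

$$x\cdot p=(0,\,x_1+p,\,x_2+p,\dots).$$

We define $x\cdot w$ letter by letter.

For measurable real functions $X,Y$ on words, set

$$(XY)(w)=\sum_{w=uv}X(u)Y(v),\qquad (DX)(w)=|w|X(w),\qquad \|X\|=\sum_{n\ge0}\mathbb E|X(P_1\cdots P_n)|.$$

The product is associative but not commutative, and $\|XY\|\le\|X\|\|Y\|$. The map $D$ is a derivation: $D(XY)=(DX)Y+X(DY)$. The unit $I$ is the indicator of the empty word, and $T$ denotes the indicator of one-letter words.

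If $\|X\|<\infty$, then $X$ acts on bounded functions of the history by

$$(Xh)(x)=\sum_{n\ge0}\mathbb E\big[X(P_1\cdots P_n)\,h(x\cdot P_1\cdots P_n)\big].$$

We have $(XY)h=X(Yh)$, and we put $(\nu X)h=\nu(Xh)$.

For $0\le a\le\lambda$ and $w=p_1\cdots p_n$, take independent $U_i\sim\mathrm{Poisson}(ap_i)$. Let $G_a(w)$ be the probability that the walk $\sum_{i\le k}(U_i-1)$ first hits $-1$ at $k=n$. This is the probability that the services $w$ form exactly one busy period at arrival rate $a$. The standard busy-period moments give

$$\|G_a\|=1,\qquad\|DG_a\|=\frac m{1-am},\qquad\|D^2G_a\|=\frac{\mathbb E[P^2]}{(1-am)^3}.$$

The series $(I-G_a)^{-1}=\sum_kG_a^k$ is a finite sum on each word. We can therefore define $R_a$ by

$$I-T=(I-R_a)(I-G_a).\tag{4}$$

**Theorem 1.** *Under Assumption 1, $\|R_a\|=am$, the measure $\chi_a=\nu(I-R_a)$ is positive, and*

$$\nu_a=\chi_\lambda+\lambda\,\chi_a\,(DG_a)\tag{5}$$

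*is a probability measure. The history of a packet from sensor $j$ has law $\lambda_j^{-1}\int_{a_{j-1}}^{a_j}\nu_a\,da$.*

*Proof:* See Appendix A. ∎

With $\bar h(x)=\mathbb E[W(x)]$, it follows that

$$\mathbb E[W_j^T]=\frac{\Psi(a_j)-\Psi(a_{j-1})}{\lambda_j},\qquad\Psi(a)=\int_0^a\nu_b\bar h\,db.\tag{6}$$

The function $\Psi$ depends on the rates only through their sum.

### B. Ordering of the Waiting Times

**Theorem 2.** *Under Assumption 1, let $h$ be bounded, measurable and nonincreasing in the coordinatewise order. Then $\nu_ah$ is nondecreasing in $a\in[0,\lambda]$. Consequently, for every $t\ge0$,*

$$\mathbb P(W_1^T>t)\le\mathbb P(W_2^T>t)\le\cdots\le\mathbb P(W_J^T>t).$$

*In particular, $1=\mu_1\le\mu_2\le\dots\le\mu_J$, and $\Psi$ is convex.*

*Proof:* See Appendix B. ∎

**Remark 2.** The theorem orders entire histories. It therefore also orders the total time spent after the processor in any chain of FCFS single-server links with independent, sensor-independent service times. That time is again nonincreasing in $x$.

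**Remark 3.** The ordering can fail when service laws depend on the sensor. Suppose one sensor needs one time unit at each stage and another needs two. The transmitter's backlog never exceeds two, so the second sensor never waits there. The first waits whenever it directly follows the second. Both statements hold under either priority order.

### C. Sharp Bound on $\mu_j$

**Theorem 3.** *Under Assumption 1, suppose that $P\equiv m$. Then*

$$1\le\mu_j\le\frac{2}{1+(1-\rho)^2}<2.\tag{7}$$

*For each $\rho\in(0,1)$ and $J\ge3$, the supremum of $\mu_J$ over transmission laws and rate vectors with processor load $\rho$ equals $2/(1+(1-\rho)^2)$.*

**Proposition 1.** *If the law of $P$ may also vary, then $\mu_J$ is unbounded for each $\rho\in(0,1)$ and $J\ge2$.*

*Proofs:* See Appendix C. ∎

**Remark 4.** The approximation [1, Eq. (10)] can be wrong by an arbitrarily large factor. Take $J=2$ and $P\equiv m$, and let $\lambda\mathbb E[Z]\to1$ and $\lambda_2\to0$. That expression tends to $\max\{1,\rho/(2(1-\rho))\}$, which is $9.5$ at $\rho=0.95$. The true ratio is below $2$.

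### D. Calculation of $\mathbb E[W_j^T]$ for Exponential Service

Let $P$ and $Z$ be exponential with rates $\beta,\gamma>\lambda$. For $0<a<\lambda$, put

$$\sigma=a+\beta+\gamma,\qquad c=a\beta\gamma,\qquad\omega(u)=u(\sigma-u)+c/u.$$

Let $t_*$ be the smallest positive root of $t(\sigma-t)^2=4c$. Define the complete elliptic integral

$$F_a(y)=\frac1{2\pi}\int_0^{t_*}\frac{t\sqrt{4c/t-(\sigma-t)^2}}{(\beta-t)\big(\lambda^2-(\sigma-t)\lambda+c/t\big)}\cdot\frac{-\omega'(t)}{\omega(t)-\omega(y)}\,dt.$$

**Theorem 4.** *For exponential service at both stages, $\mathbb E[W_j^T]$ is given by (6) with*

$$\Psi(a)=\frac{a\lambda}{\gamma(\gamma-\lambda)}-\frac{\lambda(\lambda-a)}{\beta\gamma}\left[\frac{a(\beta-\gamma)^+}{(\beta-a)(\beta-\lambda)}+(\gamma-\lambda)\big(F_a(\gamma)-F_a(\beta+\gamma)\big)\right]\tag{8}$$

*for $0<a<\lambda$. At $a=0$ and $a=\lambda$, $\Psi$ equals the first term.*

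*Proof:* See Appendix D. ∎

The first term of (8) would give every sensor the M/M/1 mean wait. The second is the advantage inherited from the processor.

## V. Problem Formulation and Solution

The problem posed in [1] is

$$\mathbf P:\quad\min_{\lambda_1,\dots,\lambda_J>0}\ \max_jA_j\qquad\text{subject to}\quad\lambda\max\{m,\mathbb E[Z]\}<1.$$

There it is treated by a direct search on an approximate objective. For common service laws it can be solved globally. Define

$$A(\lambda)=\frac J\lambda+\bar Y(\lambda),\qquad\Theta(a)=a\big(A(\lambda)-m-\mathbb E[Z]\big)-\frac{a\lambda\mathbb E[P^2]}{2(1-am)}-\Psi(a).$$

**Theorem 5.** *Under Assumption 1, $A(\lambda)$ is convex in $1/\lambda$ and attains its minimum, which is the value of $\mathbf P$. The optimal rate vectors correspond one-to-one to its minimizers. For a minimizer $\lambda$ and $1\le j<J$, the partial sum $a_j$ is the unique root of $\Theta(a)=j$ in $(0,\lambda)$. The optimal rates satisfy $\lambda_1<\dots<\lambda_J$.*

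*Proof:* The supremum in (2) is over affine functions of $1/\lambda$, which gives convexity. Clearly $A\to\infty$ as $\lambda\to0$. Also $A\to\infty$ at the stability limit, by monotone convergence, because a nondegenerate random walk without drift has an infinite supremum. So the minimum is attained.

Fix $\lambda$. Since $\sum_j\lambda_jA_j=J+\lambda\bar Y(\lambda)$, we have $\max_jA_j\ge A(\lambda)$. Equality holds exactly when all $A_j$ equal $A(\lambda)$. By (1) and (6),

$$\Theta(a_j)-\Theta(a_{j-1})=1+\lambda_j\big(A(\lambda)-A_j\big).$$

Thus $\Theta(0)=0$ and $\Theta(\lambda)=J$, and equality holds exactly when $\Theta(a_j)=j$ for all $j$.

By Theorem 2, the continuous function $\Theta$ is strictly concave. Hence each value $1,\dots,J-1$ is taken exactly once, and these roots increase with $j$. The successive chord slopes $1/\lambda_j$ strictly decrease. ∎

The optimal value is the one attained by an FCFS processor with equal rates. Under Assumption 1, priorities therefore cost nothing in this objective, provided that lower priorities update suitably more often. The function $\Theta$ is explicit in the exponential case. In general, Theorem 1 expresses it through the queue without priorities.

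## VI. Conclusions

With common service laws, an FCFS transmitter inherits the ranking of the priority processor in front of it, in the strong sense of stochastic order. Constant processing times keep the ratio of mean waits below two, whereas random processing times can make it arbitrarily large. In the exponential case the effect has an exact formula.

We leave two questions open. One is whether the ratio of $\mathbb E[W_J^T]$ to the mean wait over all packets has a universal bound for random processing times. The other is which sensor-dependent service laws preserve the ordering.

## Appendix A: Proof of Theorem 1

Give each arrival of a rate-$\lambda$ Poisson process an independent *level*, uniform on $(0,\lambda)$. Assign it to sensor $j$ if its level lies in $(a_{j-1},a_j]$. Serving the smallest level first gives each service to the same sensor as the original rule does, so we may use this discipline.

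Index the stationary sequence of services by $i\in\mathbb Z$. Let $\mathbf x_i$ be the history at the start of service $i$. Fix $a$. Let $U_i$ count the arrivals of level at most $a$ during service $i$, and let $N_i$ count such packets waiting at its end. Whether or not the processor idles,

$$N_i=(N_{i-1}-1)^++U_i.$$

The pairs $(P_k,U_k)$, $k\ge i$, are i.i.d. and independent of $\mathbf x_i$.

Let $N^{[n]}$ be the result of running this recursion from zero through services $1-n,\dots,0$. It increases with $n$ to $N_0$. Let $\tau$ be the first $n$ with $N^{[n]}>0$, so that $\{N_0>0\}=\{\tau<\infty\}$.

Write $G=G_a$, $R=R_a$ and $S=\sum_kG^k$. Given the word $w=P_{1-n}\cdots P_0$, the event $N^{[n]}=0$ has probability $S(w)$, because it says that $w$ splits into complete busy periods. Writing $w=pv$, we get

$$\mathbb P(\tau=n\mid w)=S(v)-S(pv)=(I+TS-S)(w)=R(w).$$

On $\{\tau=n\}$ the processor does not idle after any of these $n$ services. Indeed, $N_0>0$, and $N_{-k}=0$ with $1\le k<n$ would give $N_0=N^{[k]}=0$. Hence $\mathbf x_1=\mathbf x_{1-n}\cdot w$ on this event, and independence yields

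$$\mathbb E[h(\mathbf x_1);N_0>0]=\nu R_ah,\qquad\mathbb E[h(\mathbf x_1);N_0=0]=\chi_ah.$$

So $\chi_a$ is positive. In particular, $\chi_\lambda$ describes starts that follow an idle period, and its mass is $1-\rho$. The packet ending an idle period has an independent uniform level. Therefore

$$\mathbb E[h(\mathbf x_1);\text{ service 1 has level}\le a]=\nu R_ah+\frac a\lambda\chi_\lambda h.\tag{9}$$

For $h=1$ the left side is $a/\lambda$, which gives $\|R_a\|=am$. The mass of (5) is then $1-\rho+\lambda m=1$.

We now differentiate in $a$, word by word, and denote the derivative by a dot. Let $\mathcal E$ be the event defining $G(p_1\cdots p_n)$, and let $e_i$ be the $i$-th unit vector. Differentiating the Poisson probabilities gives

$$\dot G(w)=\sum_ip_i\big[\mathbb P(U+e_i\in\mathcal E)-\mathbb P(U\in\mathcal E)\big].$$

The event $U+e_i\in\mathcal E$ says that the original walk first hits $-1$ at some $k\ge i$ and first hits $-2$ at $n$. Summing $p_i$ over $i\le k$ gives

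$$\dot G=(DG)(G-I).$$

Thus $\dot S=S\dot GS=-S(DG)$. Since $I-R=(I-T)S$, we obtain

$$\dot R=(I-R)(DG).\tag{10}$$

Also $D\dot G=(D^2G)(G-I)+(DG)^2$, so a second differentiation gives

$$\ddot R=(I-R)(D^2G)(G-I).\tag{11}$$

The norms of (10) and (11) are bounded on $[0,\lambda]$. By Fubini's theorem, both identities may be applied to bounded functions and integrated in $a$. Subtract (9) at $a_{j-1}$ from (9) at $a_j$, use (10), and divide by $\lambda_j/\lambda$. This proves the theorem. ∎

## Appendix B: Proof of Theorem 2

Call a bounded measurable function $\phi$ on words a *test function* if

$$\phi(u\,pq\,v)\ge\phi(u\,qp\,v)\quad\text{for all words }u,v\text{ and all letters }p\ge q.$$

Write $X\succeq0$ if $\|X\|<\infty$ and

$$\sum_n\mathbb E\big[X(P_1\cdots P_n)\,\phi(P_1\cdots P_n)\big]\ge0$$

for every test function $\phi$. This property is preserved by:

1. sums, norm-integrable mixtures and norm limits;
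2. multiplication on either side by a nonnegative element of finite norm, since $w\mapsto\phi(uwv)$ is a test function;
3. the map $D$, if $\|DX\|<\infty$, since $\min\{|w|,r\}\phi(w)$ is a test function for each $r>0$.

Write $[X,Y]=XY-YX$.

**Lemma 1.** *For $0<a\le\lambda$ and $G=G_a$, we have $[DG,G]\succeq0$ and $[D^2G,G]\succeq0$.*

*Proof:* For $s\ge0$ let

$$B_s=e^{as(G-I)}=\sum_ke^{-as}\frac{(as)^k}{k!}G^k.$$

These elements are nonnegative, have norm one, commute with $G$, and satisfy $B_sB_t=B_{s+t}$.

For a family $(X_p)$, let $\langle X_p\rangle$ be the element with value $X_p(v)$ at the word $pv$ and value zero at the empty word. Note that $\langle X_p\rangle Y=\langle X_pY\rangle$. Conditioning on the arrivals during the first service gives $G=\langle B_p\rangle$. Define

$$H_s=\langle\mathbf 1_{p>s}B_{p-s}\rangle,\qquad\mathcal L(X)=a\int_0^\infty H_sXB_s\,ds.$$

Since $\|H_s\|=\mathbb P(P>s)$, we have $\|\mathcal L(X)\|\le am\|X\|$, where $am<1$. Also $\mathcal L$ preserves $\succeq0$. Summing the geometric series in $\mathcal L$ therefore shows that

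$$\|X\|<\infty\ \text{ and }\ X-\mathcal L(X)\succeq0\quad\Longrightarrow\quad X\succeq0.\tag{12}$$

Let $\delta$ be either $D$ or a derivation $[X,\cdot\,]$. Duhamel's formula $\delta B_p=a\int_0^pB_{p-s}(\delta G)B_s\,ds$ gives

$$\langle\delta B_p\rangle=\mathcal L(\delta G).\tag{13}$$

*Step 1: $K_s:=[H_s,G]\succeq0$.* By (13) with $\delta=[H_s,\cdot\,]$,

$$\mathcal L(K_s)=\langle H_sB_p\rangle-GH_s.$$

Hence $K_s-\mathcal L(K_s)=H_sG-\langle H_sB_p\rangle$. Both terms on the right vanish on words with fewer than two letters. At a word $pqv$ their values are

$$\mathbf 1_{p>s}(GB_{p-s})(qv)=\mathbf 1_{p>s}B_{p+q-s}(v),\qquad (H_sB_p)(qv)=\mathbf 1_{q>s}B_{p+q-s}(v).$$

Their difference is antisymmetric in $(p,q)$ and nonnegative when $p\ge q$. Pair it with a test function and exchange the first two i.i.d. letters. The resulting integrand is

$$\mathbf 1_{p>s\ge q}\,B_{p+q-s}(v)\,\big(\phi(pqv)-\phi(qpv)\big)\ge0.$$

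Now (12) gives $K_s\succeq0$.

*Step 2: $[DG,G]\succeq0$.* We have $\mathcal L(I)=a\langle pB_p\rangle$. By (13) with $\delta=D$,

$$DG=\langle pB_p\rangle+\langle DB_p\rangle=\mathcal L(M),\qquad M=I/a+DG\ge0.$$

Take the commutator with $G$. Since $[B_s,G]=0$ and $[M,G]=[DG,G]$,

$$[DG,G]=a\int_0^\infty K_sMB_s\,ds+\mathcal L\big([DG,G]\big).$$

The integral converges in norm because $\|K_s\|\le2\mathbb P(P>s)$. It is $\succeq0$ by Step 1, so (12) applies.

*Step 3.* We have $D[DG,G]=[D^2G,G]+[DG,DG]=[D^2G,G]$, which has finite norm. Property 3 completes the proof. ∎

We now prove the theorem. Let $h$ be bounded and nonincreasing, and put $g=(D^2G)h$. Note that

$$(D^2G)(G-I)=[D^2G,G]+(G-I)(D^2G),$$

and that (4) gives $\chi_a(G-I)=\nu(T-I)$. By (5), (10) and (11), the function $a\mapsto\nu_ah$ is Lipschitz, and almost everywhere

$$\frac1\lambda\frac d{da}\nu_ah=\chi_a[D^2G,G]h+(\nu Tg-\nu g).\tag{14}$$

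For the first term, observe that $p\ge q$ implies

$$x\cdot pq=(0,q,x_1+p+q,\dots)\le(0,p,x_1+p+q,\dots)=x\cdot qp.$$

Further letters preserve this inequality. Hence $w\mapsto h(x\cdot w)$ is a test function for every $x$. Lemma 1 and the positivity of $\chi_a$ show that the first term of (14) is nonnegative.

For the second term, $g$ is bounded and nonincreasing. The history $\mathbf x_1$ equals $\mathbf x_0\cdot P_0$ with the idle time, possibly zero, added to every coordinate. Therefore

$$\nu g=\mathbb E[g(\mathbf x_1)]\le\mathbb E[g(\mathbf x_0\cdot P_0)]=\nu Tg.$$

So $\nu_ah$ is nondecreasing. Taking $h(x)=\mathbb P(W(x)>t)$ in Theorem 1 orders the waits. By truncation, $\nu_a\bar h$ is also nondecreasing, so $\Psi$ is convex. ∎

We also record that $\nu_a\bar h$ is continuous on $[0,b]$ whenever $\nu_b\bar h<\infty$. Indeed, for $a\le b$ the truncation error $\nu_a(\bar h-r)^+$ is at most $\nu_b(\bar h-r)^+$. The condition holds for all $b<\lambda$, since $\Psi(\lambda)<\infty$.

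## Appendix C: Proofs of Theorem 3 and Proposition 1

Let $P\equiv m$. The number of services in a processor busy period has the Borel law

$$b_n=e^{-\rho n}(\rho n)^{n-1}/n!,\qquad n\ge1,$$

with $\sum_nnb_n=(1-\rho)^{-1}$ and $\sum_nn^2b_n=(1-\rho)^{-3}$. Put $\bar b_n=\sum_{k\ge n}b_k$.

Let $V_n$ be the wait (3) under the history law $\chi_\lambda T^n/(1-\rho)$, and put $\theta_n=\mathbb E[V_n]$. Thus $V_n$ is the wait of a packet with $n$ predecessors in its processor busy period. Lindley's recursion gives $V_{n+1}\overset d=(V_n+Z-m)^+$, so $\theta_n\le\theta_0+n\mathbb E[Z]<\infty$.

Splitting by position in the busy period gives $\nu=\sum_{n\ge0}\bar b_{n+1}\chi_\lambda T^n$. Also $G_0=T$, and $G_\lambda$ acts as $\sum_nb_nT^n$. Hence (5) and Theorem 2 give

$$\mu_J\le\frac{\nu_\lambda\bar h}{\nu_0\bar h}=\frac{\theta_0+\rho\sum_{n\ge1}nb_n\theta_n}{\theta_0+\rho\sum_{n\ge1}\bar b_n\theta_n}.\tag{15}$$

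*The sequence $\theta_n/n$ is nonincreasing.* Every history here satisfies $x_{k+1}\ge x_k+m$, so $x\cdot m\le x$. Thus $V_n$ is stochastically nondecreasing in $n$. It follows that

$$\theta_{n+1}-\theta_n=\mathbb E\max\{Z-m,-V_n\}$$

is nonincreasing. Concavity and $\theta_0\ge0$ give the claim.

*The sequence $nb_n/\bar b_n$ is nondecreasing.* Direct calculation gives

$$nb_n-(n+1)b_{n+1}=d_nb_n,\qquad d_n=n\psi(1/n),\qquad\psi(t)=1-\rho e^{-\rho}(1+t)^{1/t}.$$

The function $(1+t)^{1/t}=\exp\int_0^1(1+st)^{-1}ds$ is convex. So $\psi$ is concave, with $\psi(0+)=1-\rho e^{1-\rho}>0$, and therefore $d_n$ is nondecreasing. The same holds for its tail averages $\sum_{k\ge n}d_kb_k/\bar b_n=nb_n/\bar b_n$.

Apply Chebyshev's sum inequality to these two oppositely ordered sequences, with weights $n\bar b_n$. It gives

$$\frac{\sum_nnb_n\theta_n}{\sum_n\bar b_n\theta_n}\le\frac{\sum_nn^2b_n}{\sum_nn\bar b_n}=\frac{2\sum_nn^2b_n}{\sum_n(n^2+n)b_n}=\frac2{1+(1-\rho)^2}.$$

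The right side exceeds one, so (15) yields (7).

*Sharpness.* Take $Z\equiv m+\varepsilon$ with $\varepsilon>0$ small. Then $\theta_n=\theta_0+n\varepsilon$ and

$$V_0/\varepsilon=\sup_k\Big(k-\frac{x_k-(k-1)m}\varepsilon\Big)^+.$$

Under $\chi_\lambda$, the quantity $x_k-(k-1)m$ is at least $x_1>0$. It grows linearly in $k$, because $x_k/k\to1/\lambda>m$. Hence $V_0/\varepsilon$ decreases to zero as $\varepsilon\downarrow0$, and dominated convergence gives $\theta_0=o(\varepsilon)$.

The right side of (15) therefore tends to $2/(1+(1-\rho)^2)$. For $J\ge3$ and fixed $\varepsilon$, we may let $\lambda_1,\lambda_J\to0$ with $\lambda$ fixed. By the continuity recorded in Appendix B, $\mu_J$ then tends to the right side of (15). This proves Theorem 3. ∎

For Proposition 1, let $P=\rho/(\lambda\varepsilon)$ with probability $\varepsilon$ and $P=0$ otherwise. Let $Z\equiv z$. Theorem 2 gives $\mathbb E[W_J^T]\ge\nu\bar h$, while $\mathbb E[W_1^T]\to\nu_0\bar h$ as $\lambda_1\to0$. It suffices to show that $\nu\bar h/\nu_0\bar h$ is unbounded.

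As $z\downarrow0$, $W(x)/z$ decreases to $n_0=\#\{k:x_k+P=0\}$, and the means converge. Under $\nu_0=\chi_\lambda+\lambda\nu(DT)$ we have $x_2>0$, so $n_0\le1$.

Under $\nu$, we have $n_0=k$ whenever the packet is the $k$-th consecutive zero-length service after a long service that received at least $k$ arrivals. Thus

$$\mathbb E_\nu[n_0]\ge\sum_{k\ge1}k\,\varepsilon(1-\varepsilon)^k\,\mathbb P\big(\mathrm{Poisson}(\rho/\varepsilon)\ge k\big).$$

As $\varepsilon\to0$, the terms with $k\le\rho/(2\varepsilon)$ already have a sum of order $1/\varepsilon$. ∎

## Appendix D: Proof of Theorem 4

Fix $0<a<\lambda$, and put $\alpha=a/\beta$, $r=\lambda/\gamma$ and $\kappa=(\lambda-a)(\gamma-\lambda)$. At a stationary time, let $L$ count the packets of level at most $a$ waiting for the processor. Let $Q$ count all packets at the transmitter. By Jackson's theorem [15], the total numbers at the two stages are independent geometric variables with ratios $\rho$ and $r$.

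*Step 1: a functional equation.* Put $\Gamma(n,k)=\mathbb P(L\ge n,\,Q\ge k\mid\text{processor busy})$. For $n,k\ge1$, flow balance for the set $\{L\ge n,Q\ge k\}$ reads

$$\mathcal M\Gamma(n,k):=a\Gamma(n-1,k)+\beta\Gamma(n+1,k-1)+\gamma\Gamma(n,k+1)-\sigma\Gamma(n,k)=0.$$

We have $\Gamma(0,k)=r^k$, and balance for $\{L\ge n\}$ gives $\Gamma(n,0)=\alpha^n$.

The difference $\Delta(n,k)=\alpha^nr^k-\Gamma(n,k)$ vanishes on the axes and at infinity. It satisfies

$$\mathcal M\Delta(n,k)=-(\kappa/\lambda)\,\alpha^nr^k<0.\tag{16}$$

It therefore has no negative minimum, so $0\le\Delta(n,k)\le\alpha^nr^k$. Hence the series

$$f(u)=\beta\sum_{k\ge1}\Delta(1,k)(\gamma/u)^{k+1},\qquad g(t)=\gamma\sum_{n\ge1}\Delta(n,1)(t/a)^n$$

converge for $|u|>\lambda$ and $|t|<\beta$. Multiply (16) by $(t/a)^n(\gamma/u)^k$ and sum over $n,k\ge1$. In this domain we obtain

$$f(u)+g(t)=\frac{\kappa t}{(\beta-t)(u-\lambda)}\qquad\text{whenever }\ t+u+\frac c{tu}=\sigma.\tag{17}$$

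*Step 2: its solution.* Since $a(\beta+\gamma)^2\ge4c$, we have $t_*\le a$. Consequently

$$u_*:=\frac{\sigma-t_*}2\ge\frac{\beta+\gamma}2>\max\{\lambda,\sigma/3\}.$$

For $0<t\le t_*$, the solutions $u$ of the constraint in (17) are

$$u_\pm(t)=\frac{\sigma-t}2\pm\frac i2\sqrt{4c/t-(\sigma-t)^2}.$$

The numbers $t,u_+,u_-$ have sum $\sigma$ and product $c$, so $\omega(u_\pm)=\omega(t)$. The points $u_\pm(t)$ trace a simple curve from $\sigma/2+i\infty$ through $u_*$ to $\sigma/2-i\infty$. Let $\Omega$ be the region to its right. It contains $(u_*,\infty)$ and lies in $\{\operatorname{Re}u>u_*\}$.

We have $\omega'(u_*)=0$. Also $\omega''<0$ on $(\sigma/3,\infty)$, because $c\le(\sigma/3)^3$. So $\omega'<0$ on $(u_*,\infty)$.

For real $y>u_*$, it follows that $y$ is a simple root of $\omega(u)=\omega(y)$ and the only real root in $\Omega$. The three roots have product $c$, so any nonreal root has $|u|^2=c/y<c/t_*=u_*^2$. Such a root lies outside $\Omega$.

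Since $f(u)=O(u^{-2})$, the residue theorem gives

$$f(y)=\frac1{2\pi i}\int_{\partial\Omega}\frac{f(u)\,\omega'(u)}{\omega(u)-\omega(y)}\,du=\frac1\pi\int_0^{t_*}\operatorname{Im}f(u_+(t))\,\frac{\omega'(t)\,dt}{\omega(t)-\omega(y)}.$$

Because $g(t)$ is real, (17) determines the imaginary part:

$$\operatorname{Im}f(u_+)=-\frac{\kappa t}{\beta-t}\cdot\frac{\operatorname{Im}u_+}{\lambda^2-(\sigma-t)\lambda+c/t}.$$

Hence $f(y)=\kappa F_a(y)$ for $y>u_*$. On $(0,t_*]$ we have $-\omega'(t)\ge(\sigma-3t)^2/(4t)>0$, so the integrand of $F_a$ is positive. Monotone convergence extends the identity to $y=u_*$.

Next,

$$\omega(u)-\omega(\gamma)=-(u-a)(u-\beta)(u-\gamma)/u.$$

Thus $F_a(\beta)=F_a(\gamma)$. Also $\omega'(\max\{\beta,\gamma\})\le0$, so $\max\{\beta,\gamma\}\ge u_*$. If $\gamma<\beta$, we find $f(\gamma)$ by subtracting (17) at $(t,u)=(a,\beta)$ from (17) at $(a,\gamma)$. In all cases,

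$$f(\gamma)=\kappa F_a(\gamma)+\frac{a(\lambda-a)(\beta-\gamma)^+}{(\beta-a)(\beta-\lambda)},\qquad f(\beta+\gamma)=\kappa F_a(\beta+\gamma).\tag{18}$$

*Step 3: the mean wait.* Suppose a packet starts processing with $q$ packets at the transmitter. Its mean wait there is $\gamma^{-1}\sum_{k=1}^q(1-\zeta^k)$, where $\zeta=\gamma/(\beta+\gamma)$.

Packets of level at most $a$ start at an idle processor at rate $a(1-\rho)$, and the law of $Q$ that they see does not depend on $a$. They start from the queue, with at least $k+1$ packets at the transmitter, at rate $\beta\rho\,\Gamma(1,k)=\lambda\Gamma(1,k)$.

Now $\Psi(a)$ is $a$ times the mean wait of these packets, and $\Gamma(1,k)=ar^k/\beta-\Delta(1,k)$. So, for a constant $C$ independent of $a$,

$$\Psi(a)=Ca-\frac\lambda\gamma\sum_{k\ge1}\Delta(1,k)(1-\zeta^{k+1})=Ca-\frac\lambda{\beta\gamma}\big(f(\gamma)-f(\beta+\gamma)\big).$$

The first equality also holds at $a=\lambda$, where Jackson's theorem gives $\Delta=0$. Therefore $C$ is the M/M/1 mean wait $\lambda/(\gamma(\gamma-\lambda))$. Substituting (18) gives (8). ∎
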